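# A Pathwise Turnpike Theorem for Long-Term Average Impulse Control: When Common Noise Synchronizes Optimal Harvests

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies copies of a one-dimensional diffusion growth model that follow the same threshold harvesting policy and are driven by the same Brownian motion. We prove that, under the long-term average optimal threshold policy, the harvest dates of any two copies merge almost surely and exponentially fast. The assumptions are smooth coefficients, a non-attracting left boundary with finite speed measure, interior optimal thresholds, nondecreasing subsidy and volatility, and a unimodal reward rate. Concavity is not needed, and the noise may be arbitrarily small. The proof shows that the first-order conditions for optimality force an explicit Lyapunov exponent to be negative. Under a further regularity and nondegeneracy condition, an arbitrary threshold policy synchronizes if and only if its exponent is negative. Examples show that neither optimality nor the volatility assumption can be dropped. Under the assumptions of the first result, the aggregate harvest of a large population is, on long-term average, as lumpy as that of one member. This persists in the limit of small idiosyncratic noise.

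## 1 Introduction

This paper asks whether two optimally harvested resources that experience the same random environment eventually fall into step. The question has two origins. One is practical. The stands of a region share their weather, and a fixed cost makes each owner harvest in lumps. One would like to know whether these lumps average out across owners. The other is mathematical. Helmes, Stockbridge and Zhu (2026), referred to below as HSZ, solve a long-term average harvesting problem and name turnpike properties as a direction for further work. A pathwise turnpike property says that optimal paths driven by the same noise forget their initial states. Such results usually rest on convexity, which a fixed cost destroys.

We first describe the model. Between harvests, the size of a stand follows

$$dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dW(t) \tag{1.1}$$

on an interval $\mathcal I=(a,b)$. The manager receives a subsidy at rate $\gamma c(X(t))$, earns $p$ per unit harvested and pays $K>0$ per harvest. A $(w,y)$-policy cuts the stand back to $w$ whenever it reaches $y$. HSZ give conditions under which one such policy, with thresholds $(w^*,y^*)$, maximizes the long-term average profit.

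Now let two stands follow the same $(w,y)$-policy with the same $W$. Without noise, both run through one periodic orbit and the lag between their harvests never changes, so there is no turnpike. With noise, the outcome is governed by the exponent

$$\lambda(w,y)=-\varrho\,\log\frac{\sigma(y)\xi'(y)}{\sigma(w)\xi'(w)}-\frac12\int\Big(\sigma'+\frac{\sigma\xi''}{\xi'}\Big)^2d\nu . \tag{1.2}$$

Here $\xi$ is the hitting-time potential of HSZ, $\varrho$ is the harvest frequency and $\nu$ is the stationary law. The second term always favors contraction. The first comes from the reset and can have either sign.

The link with optimization is the first-order condition $h(w^*)=h(y^*)$ of HSZ, which says that reflection at the two optimal thresholds earns the same reward. For a nondecreasing subsidy it implies $\xi'(y^*)\ge\xi'(w^*)$. The first term of (1.2) is therefore nonpositive at the optimum whenever $\sigma(w^*)\le\sigma(y^*)$.

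Assuming smooth coefficients, the left boundary behavior of HSZ and interior thresholds, we prove the following.

1. **Pathwise turnpike** (Theorem 4.5). Suppose that $c$ and $\sigma$ are nondecreasing and that $\gamma c+p\mu$ is unimodal. Then $\lambda(w^*,y^*)<0$. From any two initial states, the lag between corresponding optimal harvests decays almost surely at exponential rate at least $2|\lambda|$.
2. **A sharp criterion** (Theorems 4.4 and 5.4). Any $(w,y)$-policy with $\lambda<0$ synchronizes, apart from an explicit periodic case. Under the additional Condition 5.1, the rate $2|\lambda|$ is exact, and distinct stands almost surely fail to synchronize when $\lambda\ge0$.
3. **Aggregation** (Theorem 6.1). If $\lambda<0$ and the policy is not periodic, the harvest per stand of an infinite population agrees, on long-term average, with that of a single stand. This remains true in the limit of small idiosyncratic noise.

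Stochastic turnpike theory for concave models goes back to Brock and Mirman (1972); see Marimon (1989) for pathwise results and Bayraktar and Jian (2026) for recent linear-quadratic ones. Mitra and Wan (1986) treat the deterministic forest. The aggregation of $(s,S)$ policies was studied by Caplin and Spulber (1987), where a common shock preserves relative positions, and by Caballero and Engel (1991), where idiosyncratic shocks spread the population out. The mean field harvesting models of Christensen, Neumann and Sohr (2021) and Helmes, Stockbridge and Zhu (2025) work with stationary averages and have no common noise. Comparing efficiency with an expected logarithmic marginal product is an idea familiar from Zilcha (1990).

Several ideas below come from random dynamical systems. The passage from a negative exponent to synchronization follows the pattern of Le Jan (1987) and Flandoli, Gess and Scheutzow (2017). The use of fractional moments follows Baxendale and Stroock (1988). The periodic exception parallels the symmetric case for random circle homeomorphisms in Antonov (1984) and Malicet (2017). The integral in (1.2) is the analogue of the formula of Teramae and Tanaka (2004) for smooth oscillators, with $\xi$ playing the role of the mean return time phase of Schwabedal and Pikovsky (2013). Brette and Guigon (2003) study the related reliability of integrate-and-fire neurons.

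The theorems for flows and homeomorphisms do not apply here. The random maps are discontinuous and need not preserve order. At every harvest two nearby stands are torn apart, and the time until they rejoin has a heavy tail on its natural scale. To our knowledge, neither the criterion nor its connection with optimality has appeared before.

Section 2 formulates the model. Section 3 computes the exponent and determines its sign at the optimum. Section 4 proves synchronization, and Section 5 gives the converse and examples. Section 6 treats aggregate supply, and Section 7 concludes. Two technical proofs are placed in Appendix A. Throughout, $\langle f,\pi\rangle=\int f\,d\pi$, and $C$ denotes a constant depending only on the model and the policy.

## 2 Formulation

***Dynamics.*** Fix $x_0\in\mathcal I$. The scale and speed measures $S$ and $M$ have densities

$$s(x)=\exp\Big\{-\int_{x_0}^x\frac{2\mu(u)}{\sigma^2(u)}\,du\Big\},\qquad m(x)=\frac{2}{\sigma^2(x)s(x)}.$$

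The following assumption is in force throughout.

**Condition 2.1.** (a) $\mu\in C^1(\mathcal I)$, $\sigma\in C^2(\mathcal I)$ and $\sigma>0$ on $\mathcal I$. (b) $S(a,x]=\infty$ and $M(a,x]<\infty$ for $x\in\mathcal I$.

Nothing is required at $b$, since the controlled process stays below $y$. The potential $\xi$ is defined up to a constant by $\xi'(x)=s(x)M(a,x]$. It satisfies $\frac12\sigma^2\xi''+\mu\xi'=1$.

Let $a<w<y<b$. A *stand* is a process that starts in $(a,y)$, follows (1.1), and is reset to $w$ each time it reaches $y$. The resets are its *harvests*. The cycles between harvests are independent and identically distributed, and their length $\tau$ has a continuous distribution. Moreover,

$$\mathbb E\tau=\xi(y)-\xi(w)=:\frac1\varrho,\qquad \mathbb E_w\int_0^\tau f(X(t))\,dt=\frac{\langle f,\nu\rangle}{\varrho}\quad(f\ge0), \tag{2.1}$$

where $\nu(dx)=\varrho\, m(x)S[x\vee w,y]\,dx$ on $(a,y)$. See Karlin and Taylor (1981, Chapter 15) or HSZ, Section 3. The fraction of time spent in a Borel set converges almost surely to its $\nu$-measure.

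***Reward Structure.*** Put

$$h_c(x)=\frac1{M(a,x]}\int_a^xc\,dM,\qquad h(x)=\gamma h_c(x)+\frac p{\xi'(x)}.$$

By the renewal reward theorem, the long-term average profit of the $(w,y)$-policy is

$$F(w,y)=\frac{\int_w^yh\,d\xi-K}{\xi(y)-\xi(w)}. \tag{2.2}$$

**Condition 2.2.** We have $p,K>0$ and $\gamma\ge0$, and $c$ is continuous, nonnegative and nondecreasing. The function $F$ attains its maximum $F^*$ over $\{a<w<y<b\}$ at a pair $(w^*,y^*)$.

HSZ (Propositions 4.2 and 4.5) prove that $F$ has a maximizer, and that its policy is optimal among all admissible impulse policies, under these further assumptions:

- $a$ is finite, and $b$ is natural with $\xi'(b-)=\infty$;
- $\mu$ extends continuously to the endpoints, with $\mu(a)$ finite;
- $\gamma>0$, and $c$ is bounded and nonconstant;
- some $(w,y)$-policy beats never harvesting.

Their maximizer has $w^*>a$ whenever $a$ is natural. We use only that $(w^*,y^*)$ maximizes $F$.

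**Condition 2.3.** $\sigma(w^*)\le\sigma(y^*)$. If equality holds and $\gamma c$ is constant on $(a,y^*)$, then $\sigma$ is constant and $\mu$ is quasi-concave on $[w^*,y^*]$.

Condition 2.3 holds when $\sigma$ is nondecreasing and the reward rate $\gamma c+p\mu$ is unimodal. If $\sigma$ is strictly increasing, as for $\sigma_0x$ or $\sigma_0\sqrt x$, it holds with no shape restriction on $\mu$.

***Common Noise.*** Let $X$ and $X'$ be stands with the same thresholds and the same $W$. Denote their harvest times by $T_1<T_2<\cdots$ and $T_1'<T_2'<\cdots$.

**Definition 2.4.** The stands *synchronize* if $T'_{n+k}-T_n\to0$ as $n\to\infty$ for some integer $k$, which may be random.

It is convenient to make the noise additive. Set

$$\varphi(x)=\int_w^x\frac{du}{\sigma(u)},\qquad \alpha=\varphi(a+)\in[-\infty,0),\qquad D=\varphi(y).$$

Then $Y=\varphi(X)$ lives on $(\alpha,D)$, is reset from $D$ to $0$, and otherwise solves

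$$dY=\beta(Y)\,dt+dW,\qquad \beta\circ\varphi=\frac\mu\sigma-\frac{\sigma'}2 .$$

Let $\Xi=\xi\circ\varphi^{-1}$ and $v=\Xi'$. Then $v\circ\varphi=\sigma\xi'$ and

$$v(z)=2\int_\alpha^z\exp\Big\{-2\int_u^z\beta\Big\}\,du,\qquad \tfrac12v'+\beta v=1. \tag{2.3}$$

If $\beta$ is bounded above on $(\alpha,D)$, then $\alpha=-\infty$. Otherwise the scale measure would be finite near $\alpha$.

**Definition 2.5.** The policy is *periodic* if $\alpha=-\infty$ and $\beta$ has period $D/j$ on $(-\infty,D]$ for some integer $j\ge2$.

For a periodic policy, (2.3) gives $v(0)=v(D)$. Two stands started $D/j$ apart keep their difference in $D/j+D\mathbb Z$ forever, so this case is a real exception.

**Remark 2.6.** A stand can be driven by any continuous path $\omega$ in place of $W$. Call a harvest *transversal* if the uncontrolled continuation would immediately exceed $D$. Suppose that the solution exists on $[0,t]$, all its harvests there are transversal, and $t$ is not a harvest time. Then $Y(t)$ and the harvest times in $[0,t]$ are continuous functions at $(Y(0),\omega)$, for the uniform topology on paths. This follows from Gronwall's inequality by induction over the harvests. For Brownian paths and fixed $t$, the hypotheses hold almost surely.

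## 3 The Exponent of a $(w,y)$-Policy

Let $Y$ start at $0$ and first reach $D$ at time $\tau$. An infinitesimal perturbation of the initial state is multiplied over this cycle by

$$Q=\exp\Big\{\int_0^\tau\beta'(Y(t))\,dt\Big\}.$$

**Proposition 3.1.** We have $\mathbb EQ\le v(0)/v(D)$. The exponent $\lambda:=\varrho\,\mathbb E\log Q\in[-\infty,\infty)$ is given by (1.2).

*Proof.* Let $\zeta=v'/v$, so that $\zeta\circ\varphi=\sigma'+\sigma\xi''/\xi'$. Differentiating (2.3) gives $\frac12v''+\beta v'+\beta'v=0$. By Itô's formula,

$$d\log v(Y)=-\big(\beta'+\tfrac12\zeta^2\big)(Y)\,dt+\zeta(Y)\,dW .$$

With $N=\int_0^\cdot\zeta(Y)\,dW$, this yields

$$Q=\frac{v(0)}{v(D)}\exp\big\{N_\tau-\tfrac12\langle N\rangle_\tau\big\}.$$

The exponential is a supermartingale, which proves the first claim.

By (2.1), $\mathbb E\langle N\rangle_\tau=\varrho^{-1}\langle(\zeta\circ\varphi)^2,\nu\rangle$. If this is finite, then $\mathbb EN_\tau=0$ and (1.2) follows. If it is infinite, then $\mathbb E\log Q=-\infty$, because $\sup_t(N_t-\frac14\langle N\rangle_t)$ has an exponential tail. ∎

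**Proposition 3.2.** Assume Conditions 2.2 and 2.3. Then the $(w^*,y^*)$-policy is not periodic, and its exponent satisfies

$$\lambda^*=-\varrho\log\frac{\sigma(y^*)}{\sigma(w^*)}-\varrho\log\frac{F^*-\gamma h_c(w^*)}{F^*-\gamma h_c(y^*)}-\frac12\int\Big(\sigma'+\frac{\sigma\xi''}{\xi'}\Big)^2d\nu<0. \tag{3.1}$$

*Proof.* Differentiating (2.2) gives $h(w^*)=h(y^*)=F^*$. Thus $\xi'=p/(F^*-\gamma h_c)$ at both thresholds, and (1.2) becomes the identity in (3.1).

Since $c$ is nondecreasing, $h_c(y^*)\ge h_c(w^*)$, with equality only if $c$ is constant on $(a,y^*)$. Hence both logarithms are nonnegative. If one of them is positive, then $\lambda^*<0$ and $v(D)>v(0)$, so the policy is not periodic.

Suppose both vanish. By Condition 2.3, $\sigma$ is constant on $[w^*,y^*]$ and $\beta$ is quasi-concave on $[0,D]$. If the policy were periodic, $\beta$ would run through at least two periods on $[0,D]$, and quasi-concavity would make it constant. Then $v$ would be constant, and so would $h$ on $[w^*,y^*]$. Formula (2.2) would give $F^*=h(y^*)-\varrho K$, a contradiction.

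Finally, $\zeta$ does not vanish identically on $(\alpha,D)$. Otherwise $v$ and $\beta=1/v$ would be constant, and the policy would be periodic. The integral in (3.1) is therefore positive. ∎

**Remark 3.3.** The same mechanism survives discounting at a rate $\kappa$. Let $c\in C^1$ be nondecreasing. Suppose that $U$ solves $\frac12\sigma^2U''+\mu U'-\kappa U+\gamma c=0$ on $(a,y]$, with $U'>0$ and the smooth fit conditions $U'(w)=U'(y)=p$.

Then $u=(\sigma U')\circ\varphi^{-1}$ satisfies $\frac12u''+\beta u'+(\beta'-\kappa)u\le0$. The supermartingale inequality gives $\mathbb E[Qe^{-\kappa\tau}]\le\sigma(w)/\sigma(y)$. By Jensen's inequality,

$$\lambda\le\kappa-\varrho\log\frac{\sigma(y)}{\sigma(w)}.$$

## 4 Synchronization

### 4.1 One Round of Harvests

Fix $\delta\in(0,1]$ with $\delta<\min(D/2,-\alpha)$. Let $L\ge1$ bound $|\beta|$ on the *windows* $[-\delta,\delta]$ and $[D-\delta,D]$, and set $t_0=\delta/(4L)$.

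A *round* lasts until each of the two stands has been harvested. It has two stages.

- The *joint stage* ends at the first harvest. The other stand is then at a point $D-\tilde g$. Let $V$ be the supremum of $|\Xi(Y)-\Xi(Y')|$ over this stage.
- The *split stage*, of length $\Delta$, ends when the other stand is harvested. One stand is then at $0$, and we denote the position of the remaining one by $g'$.

The round is *regular* if it starts in $[-\delta,\delta]^2$, has $\tilde g\le\delta/4$ and $\Delta\le t_0$, and each stand stays in its window during the split stage. In a regular round each stand is harvested exactly once. The two stands receive the same Brownian increment during the split stage, so

$$|g'-\tilde g|\le2L\Delta\quad\text{on a regular round}. \tag{4.1}$$

**Lemma 4.1.**

(i) Consider a split stage that starts from $(0,D-\tilde g)$ with $\tilde g\le\delta/4$. For $0<t\le t_0$, the probability that it lasts longer than $t$ or leaves the windows is at most $C\tilde g/\sqrt t$.

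(ii) For a round started at $(z,z')\in[-\delta,\delta]^2$, put $g=|z-z'|$. For all $u,t>0$,

$$\mathbb P(V>u)\le \frac{Cg}u,\qquad \mathbb E[\tilde g\wedge\delta]\le Cg,\qquad \mathbb P(\text{irregular})\le Cg,$$

$$\mathbb P(\text{regular},\ \Delta>t)\le \frac{Cg}{\sqrt t},\qquad \mathbb E[\,|g'|;\text{regular}]\le Cg .$$

(iii) For a round started at $(0,g)$ and any $\theta\in(0,1)$,

$$\lim_{g\to0}|g|^{-\theta}\,\mathbb E[\,|g'|^\theta;\text{regular}]=\mathbb EQ^\theta .$$

*Proof.* (i) Restart time at the beginning of the split stage. Let $H$ be the first time at which $W(u)-Lu$ equals $\tilde g$. Suppose that $H\le t$ and that $W(u)-Lu>-\delta/2$ on $[0,H]$.

Then $-\delta/2<W\le\delta/2$ on $[0,H]$. The drift contributes at most $Lt_0=\delta/4$, so neither stand leaves its window before the stage ends. The unharvested stand is at least $D-\tilde g+W(u)-Lu$, so it is harvested by time $H$.

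The standard formulas for Brownian motion with drift give $\mathbb P(H>t)\le\tilde g/\sqrt t+2L\tilde g$. They also bound the probability of reaching $-\delta/2$ before $\tilde g$ by $C\tilde g$. This proves (i).

(ii) During the joint stage the stands keep their order, and both $\Xi(Y)$ and $\Xi(Y')$ have drift $1$. Hence $|\Xi(Y)-\Xi(Y')|$ is a nonnegative local martingale started from at most $Cg$. The maximal inequality bounds $V$. Fatou's lemma gives

$$\mathbb E[\Xi(D)-\Xi(D-\tilde g)]\le Cg,$$

which bounds $\mathbb E[\tilde g\wedge\delta]$. The next two estimates follow from (i). Integrating the tail of $\Delta$ over $(0,t_0)$ gives $\mathbb E[\Delta;\text{regular}]\le Cg$, and (4.1) gives the last estimate.

(iii) Let $Y$ and $Y^g$ be the uncontrolled solutions from $0$ and $g$, and let $\tau(g)\le\tau$ be the end of the joint stage. Their difference solves a linear equation, so

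$$\log\frac{\tilde g}{|g|}=\int_0^{\tau(g)}\!\!\int_0^1\beta'\big(Y(t)+u(Y^g(t)-Y(t))\big)\,du\,dt. \tag{4.2}$$

Almost surely, $Y([0,\tau])$ is a compact subset of $(\alpha,D]$. By Gronwall's inequality, $Y^g\to Y$ uniformly on $[0,\tau]$ as $g\to0$. Thus $\tau(g)\to\tau$ and $\tilde g/|g|\to Q$.

By (i), $\Delta/\tilde g\to0$ in probability. By (4.1), $I_{\{\text{regular}\}}|g'|/|g|\to Q$ in probability. These ratios are bounded in $L^1$ by (ii), so their $\theta$-th powers are uniformly integrable. ∎

### 4.2 Nearby Stands

Number successive rounds $0,1,2,\dots$, and let $\mathcal G_n$ be the information available at the start of round $n$. For $n\ge1$, round $n$ starts with one stand at $0$ and the other at a point $g_n$. The cycle of the stand at $0$ is completed within the round. By the strong Markov property, the multipliers $Q_n$ of these cycles are independent copies of $Q$.

Let $\mathcal E$ be the event that all rounds are regular and $g_n\to0$.

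**Lemma 4.2.** Suppose $\lambda<0$ and the stands start at $(z,z')\in[-\delta,\delta]^2$.

(i) There is $\theta\in(0,1)$ such that $\mathbb P(\mathcal E)\ge1-C|z-z'|^\theta$.

(ii) Almost surely on $\mathcal E$, we have $\limsup_n n^{-1}\log|g_n|\le\lambda/\varrho$. Moreover, $\Delta_n\le n^4g_n^2$ and $V_n\le n^2|g_n|$ for all large $n$.

*Proof.* Since $\mathbb EQ<\infty$, we have $\theta^{-1}\log\mathbb EQ^\theta\downarrow\lambda/\varrho$ as $\theta\downarrow0$. Let $\theta\in(0,1)$ and $q>\mathbb EQ^\theta$. By Lemma 4.1(iii), there is $\varepsilon\in(0,\delta]$ such that

$$\mathbb E\big[\,|g_{n+1}|^\theta;\text{ round $n$ regular}\mid\mathcal G_n\big]\le q|g_n|^\theta\quad\text{when }|g_n|\le\varepsilon. \tag{4.3}$$

(i) Choose $\theta$ and $q$ with $q<1$. Let $n^*$ be the first $n\ge1$ such that round $n-1$ is irregular or $|g_n|>\varepsilon$. Lemma 4.1(ii) and (4.3) give

$$u_n:=\mathbb E\big[\,|g_n|^\theta;\ n^*\ge n,\text{ round $n-1$ regular}\big]\le Cq^{n-1}|z-z'|^\theta .$$

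By Markov's inequality and the bound on irregular rounds,

$$\mathbb P(n^*<\infty)\le C|z-z'|+(\varepsilon^{-\theta}+C)\sum_{n\ge1}u_n\le C|z-z'|^\theta .$$

On $\{n^*=\infty\}$ we have $\sum_n|g_n|^\theta<\infty$ almost surely, so $\mathcal E$ occurs.

(ii) Fix $j$. For $n\ge j$, multiply $q^{-n}|g_n|^\theta$ by the indicator that rounds $j,\dots,n-1$ are regular and start with gap at most $\varepsilon$. By (4.3), this is a nonnegative supermartingale, so it is almost surely bounded. On $\mathcal E$, the indicators all equal $1$ once $j$ is large. Thus $\limsup_n n^{-1}\log|g_n|\le\theta^{-1}\log q$ on $\mathcal E$. Now let $q\downarrow\mathbb EQ^\theta$ and then $\theta\downarrow0$.

By Lemma 4.1(ii), the probability that round $n$ is regular and violates one of the other two bounds is at most $C/n^2$. The Borel–Cantelli lemma completes the proof. ∎

### 4.3 Arbitrary Initial States

Let $\mathcal L$ be the event that $\mathcal E$ holds for the rounds begun at some harvest time. This event is invariant under time shifts. Write $\Phi(z,z')$ for its probability when the stands start at $(z,z')$.

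**Lemma 4.3.** If $\lambda<0$ and the policy is not periodic, then $\Phi$ is bounded away from zero on compact subsets of $(\alpha,D)^2$.

The proof, in Appendix A.1, shows that a pair that cannot be steered together forces $\beta$ to be periodic.

**Theorem 4.4.** Assume Condition 2.1. Suppose that the $(w,y)$-policy is not periodic and that $\lambda(w,y)<0$. Then, for any initial states in $(a,y)$, there is almost surely an integer $k$ such that

$$\limsup_{n\to\infty}\frac1{T_n}\log|T'_{n+k}-T_n|\le2\lambda,\qquad \limsup_{t\to\infty,\ t\notin E}\frac1t\log|\xi(X(t))-\xi(X'(t))|\le\lambda. \tag{4.4}$$

Here $E$ is the union of the intervals $[T_n\wedge T'_{n+k},\,T_n\vee T'_{n+k})$, and it has finite length.

*Proof.* Choose a compact set $J\subset(\alpha,D)$ with $\nu(\varphi^{-1}(J))>1/2$. Each stand spends more than half of its time in $J$ in the long run. Hence the first time $\rho_n\ge n$ at which both lie in $J$ is finite.

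By the strong Markov property and Lemma 4.3,

$$\mathbb P(\mathcal L\mid\mathcal F_{\rho_n})=\Phi(Y(\rho_n),Y'(\rho_n))\ge\inf_{J^2}\Phi>0 .$$

The left side converges almost surely to $I_{\mathcal L}$, so $\mathbb P(\mathcal L)=1$.

On $\mathcal L$, each round from some harvest time onward contains one harvest of each stand. These harvests are $T_n$ and $T'_{n+k}$ for a fixed $k$, and the split stages are the intervals of $E$. Apply Lemma 4.2(ii) at each of the countably many harvest times. Since $T_n/n\to1/\varrho$, we obtain (4.4). The first bound in (4.4) shows that $E$ has finite length. ∎

Combining this theorem with Proposition 3.2 gives the main result.

**Theorem 4.5 (Pathwise turnpike).** Assume Conditions 2.1–2.3. Any two stands that follow the $(w^*,y^*)$-policy under the same Brownian motion synchronize almost surely. The bounds (4.4) hold with the exponent $\lambda^*<0$ of (3.1).

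## 5 Sharpness of the Criterion

We now show that the sign of $\lambda$ decides the matter for policies satisfying the following condition.

**Condition 5.1.** $\beta(0)\ne\beta(D)$, and $|\beta'(z)-\beta'(z')|\le C|\Xi(z)-\Xi(z')|$ on $(\alpha,D]$.

The first requirement excludes periodic policies. The second holds, for example, if $\beta$ is bounded above and $\beta''$ is bounded on $(\alpha,D]$. Indeed, (2.3) then bounds $v$ away from zero.

**Lemma 5.2.** If $\beta(0)\ne\beta(D)$, two stands with distinct initial states almost surely never occupy the same state.

The proof is in Appendix A.2.

Call a round started at $(0,g)$, with $g\neq0$, *good* if it is regular and

$$2L\Delta\le\tilde g^{3/2},\qquad V\le|g|^{1/2},\qquad\tau\le|g|^{-1/4}.$$

Here $\tau$ is the cycle length of the stand started at $0$.

**Lemma 5.3.** Assume Condition 5.1 and let $0<|g|\le\delta$. The round fails to be good with probability at most $C|g|^{1/4}$. On a good round,

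$$\big|\log|g'|-\log|g|-\log Q\big|\le C|g|^{1/4}. \tag{5.1}$$

*Proof.* Lemma 4.1(i) with $t=\tilde g^{3/2}/(2L)$ shows that a regular round violates the first requirement with probability at most $C\,\mathbb E(\tilde g\wedge\delta)^{1/4}\le C|g|^{1/4}$. The other failures are covered by Lemma 4.1(ii) and Markov's inequality for $\tau$.

On a good round, $\tilde g\le CV\le C|g|^{1/2}$. By Condition 5.1, the right side of (4.2) differs from $\int_0^{\tau(g)}\beta'(Y)\,dt$ by at most $C\tau V\le C|g|^{1/4}$. The interval $[\tau(g),\tau]$ is either trivial or the split stage, so it contributes at most $C\Delta$ to $\log Q$. Finally, (4.1) gives $|g'/\tilde g-1|\le\tilde g^{1/2}\le1/2$. These estimates prove (5.1). ∎

Call a harvest *isolated* if no other harvest of either stand occurs within one unit of time of it.

**Theorem 5.4.** Assume Conditions 2.1 and 5.1, and let the initial states be distinct.

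(i) If $\lambda<0$, the stands synchronize almost surely, and $T_n^{-1}\log|T'_{n+k}-T_n|\to2\lambda$.

(ii) If $\lambda\ge0$, there are almost surely infinitely many isolated harvests. In particular, the stands do not synchronize.

*Proof.* (i) By the proof of Theorem 4.4, $\mathcal E$ holds from some harvest time onward. The gaps $g_n$ then decay exponentially, and they are nonzero by Lemma 5.2. By Lemma 5.3 and the conditional Borel–Cantelli lemma, all late rounds are good. Summing (5.1) and using the strong law gives $n^{-1}\log|g_n|\to\lambda/\varrho$.

Let $n\ge L$. If round $n$ is regular and $\Delta_n<\tilde g_n^2/n$, then $W$ rises by $\tilde g_n/2$ within time $\tilde g_n^2/n$. This has probability at most $e^{-n/8}$. Hence eventually $\Delta_n\ge\tilde g_n^2/n\ge g_{n+1}^2/(4n)$. Together with (4.4), this proves (i).

(ii) *Step 1: small gaps grow.* Since $\beta(0)\neq\beta(D)$, the derivative $\beta'$ is nonzero at some point of $(0,D)$. Paths that linger near this point make $|\log Q|$ arbitrarily large, so $Q$ is not constant. Strict Jensen's inequality gives $\mathbb EQ^{1/4}>1$.

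Choose $A>1$ with $\mathbb E(Q\wedge A)^{1/4}>1$. By Lemma 5.3, there is $c_0>0$ such that, for all small $g\ne0$,

$$\mathbb E\big[(|g'|\wedge A|g|)^{1/4};\text{ good}\big]\ge(1+c_0)|g|^{1/4}. \tag{5.2}$$

Start at $(0,g_0)$ with $0<|g_0|\le\varepsilon$, where $\varepsilon\le\delta$ is small. Let $n^*$ be the first $n\ge1$ such that round $n-1$ is not good or $|g_n|>\varepsilon$. Apply (5.2) to the bounded process equal to $(|g_n|\wedge A\varepsilon)^{1/4}$ if all earlier rounds were good, and to $0$ otherwise. Stopping it at $n^*$ gives

$$c_0\,\mathbb E\sum_{n<n^*}|g_n|^{1/4}\le(A\varepsilon)^{1/4}. \tag{5.3}$$

By Lemma 5.3, we can fix $\varepsilon$ so that all rounds before $n^*$ are good with probability at least $1/2$.

On $\{n^*=\infty\}$, (5.3) gives $g_n\to0$. By (5.1), the difference $\log|g_n|-\sum_{j<n}\log Q_j$ converges. But a nondegenerate random walk with nonnegative mean has upper limit $+\infty$. Therefore $n^*<\infty$ almost surely. With probability at least $1/2$, the pair thus reaches a state $(0,g)$ with $\varepsilon<|g|\le\delta$, up to the order of the stands.

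*Step 2: isolated harvests.* Let $\iota(g)$ be the probability, starting from $(0,g)$, that the first harvest occurs after time $1$ and is isolated. This is positive for $g\ne0$. It is lower semicontinuous there by Remark 2.6 and Fatou's lemma. By comparison of solutions, $\iota(g)\ge\iota(-\varepsilon)$ for $g\le-\varepsilon$. Hence $\iota$ is bounded away from zero on $(\alpha,-\varepsilon]\cup[\varepsilon,D-\varepsilon']$ for every $\varepsilon'>0$.

Take $\varepsilon'\le\delta/4$ small. If $g>D-\varepsilon'$, then by Lemmas 4.1(i) and 5.2, with probability at least $1/2$ the next harvest leaves the other stand in $[-\delta,\delta]\setminus\{0\}$. Step 1 handles $0<|g|\le\varepsilon$.

Consequently, from every state $(0,g)$ with $g\ne0$, a later isolated harvest has probability at least some $c_1>0$. By Lemma 5.2, the pair is in such a state at every $T_n$. Conditioning on $\mathcal F_{T_n}$ and applying Lévy's zero-one law shows that, for each $t$, an isolated harvest occurs after $t$ almost surely. ∎

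**Example 5.5 (Optimality cannot be dropped).** On $(0,\infty)$, let $\sigma(x)=\sigma_0x$ and $\mu(x)=x\,r_0(x)$. Assume $r_0$ is smooth on $[0,\infty)$, satisfies $r_0(0)>\sigma_0^2/2$, and is strictly increasing on some $[0,x_1]$. This is a weak Allee effect.

Here $\beta\circ\varphi=r_0/\sigma_0-\sigma_0/2$. Every policy with $y\le x_1$ has $Q>1$ and satisfies Condition 5.1. Under such a policy, distinct stands almost surely do not synchronize. In the same model, every interior maximizer of $F$ synchronizes, by Theorem 4.5. Such a maximizer exists, for instance, if $\gamma=0$ and $r_0$ has a negative limit at infinity.

**Example 5.6 (The volatility condition cannot be dropped).** On $(0,1)$, let $\mu(x)=r_0x(1-x)$ and $\sigma(x)=\sigma_0x(1-x)$, with a constant $r_0>\sigma_0^2/2$. Then $\beta'\circ\varphi=(\sigma_0^2/r_0)\mu$, and Condition 5.1 holds. Since $\mathbb E_w\int_0^\tau\mu(X)\,dt=y-w$,

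$$\lambda(w,y)=\frac{\sigma_0^2}{r_0}\cdot\frac{y-w}{\xi(y)-\xi(w)}>0 .$$

The exponent is a multiple of the supply rate. No $(w,y)$-policy synchronizes distinct stands. This includes the maximizer of $F$, which exists when $\gamma=0$ and $K<p$.

With the same drift and $\sigma(x)=\sigma_0x$ on $(0,\infty)$, we have $\beta'\circ\varphi=-r_0x<0$, and every $(w,y)$-policy synchronizes. These two standard logistic models therefore behave in opposite ways.

## 6 Aggregate Supply

Consider infinitely many stands following one $(w,y)$-policy. Their initial states are drawn independently from a fixed law on $(a,y)$. Stand $i$ is driven by

$$\sqrt{1-\eta^2}\,W+\eta W^i,\qquad \eta\in[0,1],$$

where the Brownian motions and initial states are all independent. The law of an individual stand does not depend on $\eta$, and neither do its optimal thresholds.

Fix $\ell>0$, and let $N^i_t$ count the harvests of stand $i$ in $(t,t+\ell]$. By the law of large numbers, the supply per stand in this period is $(y-w)\bar N_t$, where $\bar N_t=\mathbb E[N_t^1\mid W]$. For $\eta=1$, Blackwell's theorem gives $\bar N_t\to\varrho\ell$, a constant flow. The next result shows that the opposite happens near $\eta=0$.

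**Theorem 6.1.** Under the hypotheses of Theorem 4.4, and in particular for the $(w^*,y^*)$-policy under Conditions 2.1–2.3,

$$\lim_{\eta\to0,\ T\to\infty}\ \frac1T\int_0^T\mathbb E\,|\bar N_t-N^1_t|\,dt=0 .$$

The limit is a joint one, and $\eta=0$ is allowed.

*Proof.* Given $W$, stands $1$ and $2$ are independent and identically distributed. Hence

$$\mathbb E|\bar N_t-N_t^1|\le\mathbb E|N_t^2-N_t^1|=\mathbb E\,\psi_\eta(Y^1(t),Y^2(t)),$$

where $\psi_\eta(z,z')=\mathbb E_{z,z'}|N_0^2-N_0^1|$.

Each count is stochastically dominated by one plus a renewal count, so its second moment is uniformly bounded. By Remark 2.6, $\psi_\eta(z,z')$ is bounded and jointly continuous in $(\eta,z,z')$. The same is true of $P_t^\eta f(z,z')$ for bounded continuous $f$, where $P_t^\eta$ is the semigroup of the pair.

Take $\eta_j\to0$ and $t_j\to\infty$. Let $\Pi_j$ be the law of the pair with parameter $\eta_j$, averaged over $[0,t_j]$. Its marginals converge to $\nu\circ\varphi^{-1}$, so $(\Pi_j)$ is tight in $(\alpha,D)^2$. Also,

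$$|\langle P_t^{\eta_j}f-f,\Pi_j\rangle|\le2t\|f\|_\infty/t_j .$$

Thus every limit point $\Pi$ is invariant for $P^0_t$.

When $\eta=0$, Theorem 4.4 shows that the time average of $|\Xi(Y^1)-\Xi(Y^2)|\wedge1$ tends to zero from every initial pair. So $\Pi$ is carried by the diagonal, where $\psi_0$ vanishes. It follows that $\langle\psi_{\eta_j},\Pi_j\rangle\to0$. ∎

In this limit, aggregate supply arrives in whole multiples of $y-w$ per stand. A positive fraction of the periods has almost no supply at all.

## 7 Conclusions and Remarks

The condition that selects the optimal thresholds also controls their stability. Under Conditions 2.1–2.3, the optimal policy has a pathwise turnpike property that the deterministic model lacks. Formula (3.1) splits the exponent into contributions from the volatility at the two thresholds, from the subsidy, and from fluctuations within a cycle.

Common noise does not change the long-term average supply rate, so equilibria defined through that rate are unaffected. Theorem 6.1 shows, however, that this rate can be a poor description of supply in any given period.

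Some cases remain open. We have not treated a reset to an entrance boundary, $w^*=a$, or the converse without Condition 5.1. Theorem 6.1 gives no rate in $\eta$. We have also kept the price fixed. A price that reacts to instantaneous supply would reward owners for harvesting out of step, and it would be interesting to know when this overcomes the contraction found here.

## Appendix A Technical Proofs

### A.1 Proof of Lemma 4.3

Let $\mathcal O$ be the set of pairs in $(\alpha,D)^2$ having a neighborhood on which $\Phi$ is bounded away from zero. Let $\Gamma$ be its complement, which is relatively closed and symmetric. It suffices to show that $\Gamma$ is empty. By Lemma 4.2(i), $(0,0)\in\mathcal O$.

Suppose a piecewise $C^1$ driving path, with transversal harvests and none at its final time, steers a pair into $\mathcal O$. Then that pair lies in $\mathcal O$, by Remark 2.6, the full support of Wiener measure and the Markov property. Hence such paths map $\Gamma$ into $\Gamma$. In particular, $\Gamma$ misses the diagonal, since $(z,z)$ can be steered to $(0,0)$. We use three kinds of paths.

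*Translation.* Moving the pair in a very short time changes its gap arbitrarily little. As $\Gamma$ is closed, membership of $(u,u+g)$ in $\Gamma$ depends only on $g$. Let $G\subset(0,D-\alpha)$ be the set of these gaps. It is relatively closed and bounded away from $0$.

*Harvesting.* Let $g\in G$. Start just below $(D-g,D)$ and push the pair rapidly upward until just after the upper stand is reset. In the limit we obtain $(0,D-g)\in\Gamma$. Thus $g\ne D$ and $|D-g|\in G$.

If $G$ is nonempty, it follows that $G\cap(0,D)$ is nonempty, compact and symmetric under $g\mapsto D-g$. Let $g_-$ be its minimum and $g_+=D-g_-$ its maximum.

*Holding.* The path $\omega(t)=-\beta(u)t$ keeps the lower stand at $u$. A gap $g$ then changes initially at rate $\beta(u+g)-\beta(u)$, and it must remain in $G$. By the extremality of $g_\pm$,

$$\beta(u+g_-)\ge\beta(u),\qquad\beta(u+g_+)\le\beta(u), \tag{A.1}$$

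whenever the arguments lie in $(\alpha,D)$.

If $\alpha$ were finite, the first inequality would bound $\beta$ above on $(\alpha,D)$, which is impossible. So $\alpha=-\infty$. Stepping first to the left and then to the right in (A.1) gives

$$\beta(u+ig_--jg_+)\ge\beta(u)$$

for all integers $i,j\ge0$ such that both arguments are less than $D$.

If $g_-/g_+$ is irrational, the shifts $ig_--jg_+$ are dense in $\mathbb R$, and $\beta$ is constant on $(-\infty,D)$. Otherwise $g_\pm=j_\pm\ell_0$ for some $\ell_0>0$ and coprime positive integers $j_\pm$. The shifts then exhaust $\ell_0\mathbb Z$, so $\beta$ has period $\ell_0=D/(j_-+j_+)$. In both cases the policy is periodic, contrary to assumption. Hence $\Gamma$ is empty. ∎

### A.2 Proof of Lemma 5.2

Between harvests, the difference of the stands solves a linear equation and cannot vanish. They can therefore meet only if one is at $0$ when the other is harvested.

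Let $Y$ and $Y'$ start at $z<z'<D$, and let $\tau'$ be the first time $Y'$ reaches $D$. Put $\mathcal M=\{Y(\tau')=0\}$ and $\pi(z,z')=\mathbb P(\mathcal M)$. By the strong Markov property, it suffices to prove $\pi\equiv0$.

We first show that

$$\limsup_{(z,z')\to(0,D)}\pi(z,z')<1. \tag{A.2}$$

Let $\kappa_0=|\beta(D)-\beta(0)|$. Choose a neighborhood of $(0,D)$ on which $\beta(z')-\beta(z)$ has constant sign and modulus in $[\kappa_0/2,2\kappa_0]$. The difference $Y'-Y$ has derivative $\beta(Y')-\beta(Y)$, and it equals $D$ at time $\tau'$ on $\mathcal M$. So if $\mathcal M$ occurs before the pair leaves the neighborhood, then

$$t_1\le\tau'\le4t_1,\qquad t_1=\frac{|z'-z-D|}{2\kappa_0}.$$

As $(z,z')\to(0,D)$, the probability of leaving the neighborhood before $\tau'$ tends to zero. By Brownian scaling, $\tau'/(D-z')^2$ converges in law to the first time $H_1$ at which a standard Brownian motion reaches $1$. The law of $H_1$ is continuous and has full support in $(0,\infty)$. The upper limit in (A.2) is therefore at most $\sup_t\mathbb P(t\le H_1\le4t)<1$.

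Now let $\tau_n\uparrow\tau'$ be the hitting times of $D-1/n$ by $Y'$. By path continuity, $\mathcal M\in\bigvee_n\mathcal F_{\tau_n}$. Hence

$$\pi(Y(\tau_n),Y'(\tau_n))=\mathbb P(\mathcal M\mid\mathcal F_{\tau_n})\to I_{\mathcal M}\quad\text{almost surely}.$$

On $\mathcal M$ the arguments of $\pi$ converge to $(0,D)$, so (A.2) prevents the limit from being $1$. Thus $\mathbb P(\mathcal M)=0$. ∎
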